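# Moment Matching for Linear Switched Systems with Arbitrary Finite Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be any finite selection of $s$ scalar Markov parameters of a real linear switched system, not necessarily a nice selection. We determine the least order at which all possible values of these parameters can be matched, up to a factor depending only on the numbers of modes, inputs and outputs. This order is $\sqrt s+\lambda(S)$, where $\lambda(S)$ measures how densely $S$ fills the Markov sequence of a single linear time-invariant subsystem. The upper bound $4\lambda(S)+76\lceil\sqrt s\rceil$ involves neither the lengths of the selected words nor the order of the original system. It is achieved by a quadratically stable model, obtained from random diagonal blocks by solving linear equations. The lower bound holds for almost all values of the parameters.

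## I. Introduction

A linear switched system (LSS) consists of finitely many linear systems on one state space, together with an external signal that decides which of them is active. Its input-output behavior is encoded by Markov parameters, which are indexed by words over the set of modes. Moment matching replaces an LSS by one with fewer states and the same Markov parameters on a selected set of words.

Baştuğ, Petreczky, Wisniewski and Leth [1] let the user choose this set, provided it is built from *nice selections*, which are closed under taking prefixes or suffixes. They point out that the matching problem makes sense for any set, but that their proofs need niceness. We ask how many states an arbitrary selection costs.

**Contribution of the paper.** We answer this question for all finite selections, in the worst case over the values to be matched. There are two obstructions to a small order $r$.

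1. An LSS of order $r$ has only $O(r^2)$ coefficients.
2. The parameters indexed by $uv^ju'$, with $v$ fixed, $u\in U$ and $u'\in U'$, belong to a linear system with $|U|$ inputs and $|U'|$ outputs. They have only $r(|U|+|U'|)$ degrees of freedom.

Our main result is that, for fixed numbers of modes, inputs and outputs, there is no other obstruction, up to a constant factor. The result concerns exact matching only, and we give no bound on the output error.

**Motivation.** Making a selection nice adds conditions that the user did not ask for, and their number grows with the lengths of the words. Even for a nice selection, one-sided projection generically spends one state per selected vector. This can be far from optimal. Section VI gives two nice selections of the same size $N$ and the same tree shape, one of which needs order $\Theta(N)$ and the other only $\Theta(\sqrt N)$.

**Related work.** Partial realization of LSSs on all words up to a given length is treated in [2]. Nice selections are used for LSSs in [1] and for bilinear systems in [3]. The two-sided method of [1] and the Loewner method of [4] can satisfy quadratically many conditions, but these must have a product structure and obey a rank condition.

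In algebra, a nonzero noncommutative polynomial with $s$ monomials cannot vanish on all matrices of size about $\log_2s+1$, whatever its degree [5]. This is linear independence of words as functions, whereas matching requires algebraic independence. Particular families of $n^2$ short words that are linearly independent in generic $n\times n$ matrices are constructed in [6]. We know of no earlier determination of the order needed for an arbitrary finite selection.

Several tools are borrowed. Our block triangular models are those of the Magnus embedding and the Fox calculus [7]. The count of pairs of forks follows the fibre product argument for subgroups of free groups [8]. The Appendix combines the splitting of curves into monotone arcs [9], the idea of a stretched grid [10], and a standard argument of Cayley–Bacharach type [11].

**Outline.** Section II fixes notation, and Section III states the problem. Section IV presents the bounds and the algorithm. Section V proves the proposition on which the upper bound rests. Section VI gives examples, and the Appendix proves an interpolation lemma.

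## II. Preliminaries: notation and terminology

We write $Q^*$ for the set of words over an alphabet $Q$, $Q^+$ for the nonempty words, and $\varepsilon$ for the empty word. We put $Uv^*U'=\{uv^ju' : u\in U,\ j\ge0,\ u'\in U'\}$ and $v^\omega=vvv\cdots$. A nonempty word is *primitive* if it is not a proper power. Two words are *conjugate* if they are cyclic shifts of each other.

Let $G$ be the free group on the letters $1,2$, with identity $\varepsilon$. The elements of $\{1,2\}^*\subset G$ are called *positive*. The Cayley tree has vertex set $G$ and directed edges $u\to u\sigma$, $\sigma\in\{1,2\}$. By an *end* we mean an infinite directed path, where paths that eventually coincide are identified. The group acts from the left on vertices and ends.

In a subtree, a *fork* is a vertex with two outgoing edges, and a *sink* is a vertex with none. The sinks and ends of the subtree are its *terminals*. For a vertex $u$, let $\bar u$ be the terminal reached by following the outgoing edges of the subtree, taking the letter $1$ at every fork.

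**Lemma 1.** *Suppose that a subtree has $f<\infty$ forks. Then the differences $[\overline{u2}]-[\overline{u1}]$, with $u$ a fork, span the formal linear combinations of terminals whose coefficients sum to zero. In particular, there are at most $f+1$ terminals.*

*Proof.* Along an edge $u\to u\sigma$ we have $\bar u=\overline{u\sigma}$, unless $u$ is a fork and $\sigma=2$. In that case $\bar u=\overline{u1}$. By connectedness, every difference $[\bar u]-[\bar v]$ lies in the stated span. Since there are finitely many forks, every terminal has the form $\bar u$. ∎

## III. Linear switched systems and Markov parameters

**Definition 1 (LSS).** An LSS $\Sigma$ of order $n$, with modes $Q=\{1,\dots,D\}$, $m$ inputs and $p$ outputs, is a system
$$\dot x=A_qx+B_qu,\qquad y=C_qx,\qquad x(0)=x_0\in\mathbb R^n,$$
with real matrices, in which the active mode $q\in Q$ is an external piecewise constant signal. It is *quadratically stable* if, in suitable coordinates, all the matrices $A_q+A_q^{\mathrm T}$ are negative definite.

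As in [1], put $A_v=A_{q_j}\cdots A_{q_1}$ for $v=q_1\cdots q_j$, and
$$\widetilde B=[x_0,B_1,\dots,B_D],\qquad \widetilde C=[C_1^{\mathrm T},\dots,C_D^{\mathrm T}]^{\mathrm T}.$$
Index the columns of $\widetilde B$ by an alphabet $\mathcal I$ and the rows of $\widetilde C$ by an alphabet $\mathcal O$, with $\mathcal I,Q,\mathcal O$ disjoint. The scalar *Markov parameters* are
$$M_\Sigma(\iota vo)=\widetilde C_oA_v\widetilde B_\iota,\qquad \iota\in\mathcal I,\ v\in Q^*,\ o\in\mathcal O.$$

**Definition 2 (Selection).** A *selection* is a nonempty finite set $S\subset\mathcal IQ^*\mathcal O$. We write $s=|S|$. An LSS $\Sigma$ *matches* $\mu\in\mathbb R^S$ if $M_\Sigma(w)=\mu_w$ for all $w\in S$.

The partial realizations of [1] associated with finite nice selections are special cases.

**Problem 1.** Determine the least $r=r(S)$ such that every $\mu\in\mathbb R^S$ is matched by an LSS of order at most $r$.

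By Theorem 2 below, every $\mu$ comes from some LSS. Hence $r(S)$ is also the least order to which every LSS can be reduced without changing its Markov parameters on $S$.

## IV. Model reduction by arbitrary selections

**Definition 3 (Linear density).** The *linear density* of $S$ is
$$\lambda(S)=\max\frac{|S\cap Uv^*U'|}{|U|+|U'|},$$
where the maximum is over $v\in Q^+$ and nonempty finite sets $U\subset\mathcal IQ^*$, $U'\subset Q^*\mathcal O$.

Note that $\frac12\le\lambda(S)\le\frac s2$.

**Theorem 1 (Lower bound).** *If $r<\lambda(S)$ or $Dr^2+(Dm+Dp+1)r<s$, then the vectors matched by LSSs of order at most $r$ form a null set in $\mathbb R^S$.*

*Proof.* After padding with zeros, we may assume that the order is exactly $r$. Such an LSS has $Dr^2+(Dm+Dp+1)r$ coefficients, and its Markov parameters are polynomials in them. Sard's theorem settles the second case.

For the first case, take $U,v,U'$ attaining $\lambda(S)$. The parameters indexed by $S\cap Uv^*U'$ are entries of the matrices $HF^jK$, where $F=A_v$, $K\in\mathbb R^{r\times|U|}$ and $H\in\mathbb R^{|U'|\times r}$. These entries are invariant under similarity of $(F,K,H)$, and the similarity orbit of a controllable triple has dimension $r^2$. Their Jacobian therefore has rank at most $r(|U|+|U'|)$ on a dense set, and hence everywhere. This number is less than $|S\cap Uv^*U'|$, so Sard's theorem applies again. ∎

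**Theorem 2 (Upper bound).** *For every selection $S$, every $\mu\in\mathbb R^S$ is matched by a quadratically stable LSS of order at most $4\lambda(S)+76\lceil\sqrt s\rceil$.*

**Corollary 1.** *For every selection,*
$$\max\Big\{\lambda(S),\ \sqrt{\tfrac{s}{D(m+p+1)+1}}\Big\}\le r(S)\le4\lambda(S)+76\lceil\sqrt s\rceil .$$
*Thus $r(S)=\Theta(\sqrt s+\lambda(S))$ for fixed $D,m,p$.*

We now describe the reduced model. Encode the letters of $\mathcal I\cup Q\cup\mathcal O$ by distinct words over $\{1,2\}$ of a common odd length $l$, and identify each word with its encoding. The number $\lambda=\lambda(S)$ keeps its meaning from Definition 3. Put
$$h=\lceil\sqrt s\rceil,\qquad k_0=\lceil2\lambda\rceil+37h.$$

For $\sigma=1,2$, take $k\times k$ matrices $X(\sigma),Y(\sigma),Z_\sigma$ and set
$$T(\sigma)=\begin{bmatrix}X(\sigma)&Z_\sigma\\0&Y(\sigma)\end{bmatrix}.$$
Extend $X,Y,T$ multiplicatively, so that $T(uv)=T(u)T(v)$. Put
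$$\mathbf x_*=(1,0,\dots,0),\quad \mathbf y_*=(1,\dots,1)^{\mathrm T},\quad \mathbf x(u)=\mathbf x_*X(u),\quad \mathbf y(u)=Y(u)\mathbf y_*.$$
Given a row $\gamma$ and a column $\gamma'$ of length $k$, define an LSS of order $2k$ by
$$A_q^{\mathrm T}=T(q),\qquad \widetilde B_\iota^{\mathrm T}=[\mathbf x_*,\ \gamma]\,T(\iota),\qquad \widetilde C_o^{\mathrm T}=T(o)\begin{bmatrix}\gamma'\\ \mathbf y_*\end{bmatrix},\tag{1}$$
where $T$ is applied to the encodings of $q,\iota,o$. This LSS matches $\mu$ if and only if
$$\mathbf x(w)\gamma'+\gamma\,\mathbf y(w)+\sum_{w=u\sigma v}\mathbf x(u)Z_\sigma\mathbf y(v)=\mu_w\qquad(w\in S).\tag{2}$$
Once $X$ and $Y$ are fixed, these equations are linear in $(\gamma,\gamma',Z_1,Z_2)$.

**Proposition 1.** *If $k\ge k_0$, then (2) has rank $s$ for all $(X(1),X(2),Y(1),Y(2))$ outside a proper algebraic set.*

The proof is given in Section V.

*Proof of Theorem 2.* Since $l$ is odd, $-I$ has a neighborhood $\mathcal N_k$ in which every product of $l$ matrices has negative definite symmetric part. Take $k=k_0$, and choose the four matrices in $\mathcal N_k$ so that (2) has rank $s$. Solve (2). The LSS (1) matches $\mu$ and has order $2k_0\le4\lambda+76h$.

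Rescaling the last $k$ coordinates makes the off-diagonal blocks of all the $A_q$ arbitrarily small and leaves the diagonal blocks unchanged. Hence the LSS is quadratically stable. ∎

**Algorithm 1 (Moment matching for an arbitrary selection).**
*Inputs:* $S$ and $\mu\in\mathbb R^S$. *Output:* an LSS matching $\mu$.

1. Encode $S$ and set $k=1$.
2. Draw $(X(1),X(2),Y(1),Y(2))$ from a probability density on $\mathcal N_k^4$.
3. If (2) is solvable, solve it and return (1). Otherwise increase $k$ by one and go to Step 2.

**Corollary 2 (Correctness of Algorithm 1).** *In exact arithmetic and with probability one, Algorithm 1 returns a quadratically stable LSS of order at most $2k_0$ that matches $\mu$.*

The algorithm does not need to know $\lambda(S)$.

## V. Proof of Proposition 1

It suffices to find one choice of $X,Y$ for which (2) has rank $s$. The difficulty is that each equation is a sum over all positions of a word of uncontrolled length. We regard this sum as an integral along a path in the Cayley tree, and reroute the path through two subtrees with few forks.

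Each rerouted path either has one dominant position or cancels completely. The dominant positions lead to polynomial interpolation in the plane. The cancellations are controlled by $\lambda$.

### A. Interpolation on a grid

**Lemma 2.** *Let $\theta\in\mathbb R$ be transcendental. Let $\mathcal Z$ be a set of $N$ points of the form $(P(\theta),\eta)$, where $P$ is a polynomial with coefficients in $\{0,1,2\}$ and $\eta\in\mathbb Q$. Suppose that each horizontal or vertical line contains at most $\Delta$ of these points. Then every real function on $\mathcal Z$ is interpolated by a polynomial of total degree at most $\Delta+16\sqrt N$.*

*Proof.* See the Appendix. ∎

### B. Two trees with few forks

Let $\mathcal A$ and $\mathcal B$ be subtrees containing $\varepsilon$, with all vertices of $\mathcal A$ positive. The terminals of $\mathcal A$ are then finite or infinite positive words, none of which is a prefix of another.

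A *thread* is a triple $(w,\rho,\tau)$, where $w\in G$ is its *label*, $\rho$ is a terminal of $\mathcal A$, and $\tau$ is a terminal of $\mathcal B$.

- It is *closed* if $\rho=w\tau$.
- It is *open* if it equals $(ab^{-1},\bar a,\bar b)$, where $a\in\mathcal A$ and $b\in\mathcal B$ have no outgoing letter in common and are not both sinks.

In the open case, $a$ is the longest common prefix of $\rho$ and $w\tau$. So the thread determines the pair $(a,b)$, which we call an *open pair*.

**Lemma 3.** *There are such subtrees $\mathcal A,\mathcal B$, with at most $h$ forks each, and a set of at most $3h^2$ threads, each open or closed, with the following properties.*

1. *Every $w\in S$ is the label of a thread.*
2. *For all forks $a\in\mathcal A$, $b\in\mathcal B$ and each $\sigma\in\{1,2\}$, there is a thread $(ab^{-1},\rho,\tau)$ such that $a\sigma$ is a prefix of $\rho$.*
3. *Each vertex of either tree belongs to at most $7h$ of the open pairs of these threads.*
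4. *Each vertex of $\mathcal B$ has the form $\nu^{-1}z$ with $\nu,z$ positive.*

*Proof.* Start with $\mathcal A=\{\varepsilon\}$ and $\mathcal B=\{\nu^{-1}:\nu\text{ is a suffix of a word of }S\}$. Neither tree has a fork. For each $w\in S$, place a token at $(\varepsilon,w^{-1})$. We allow three kinds of moves.

- If a token is at $(a,b)$, and $a\sigma\in\mathcal A$, $b\sigma\in\mathcal B$, advance it to $(a\sigma,b\sigma)$.
- Fix $a$ and $\sigma$ with $a\sigma\notin\mathcal A$. If at least $3h$ tokens are at pairs $(a,b)$ with $b\sigma\in\mathcal B$, add $a\sigma$ to $\mathcal A$ and advance these tokens along $\sigma$.
- Do the same with the roles of the trees exchanged.

Whenever a new pair of forks $a\in\mathcal A$, $b\in\mathcal B$ appears, place new tokens at $(a1,b1)$ and $(a2,b2)$. The label $ab^{-1}$ of a token never changes.

We claim that each tree always has at most $h$ forks. Suppose this holds before a move, so that there are at most $s+2h^2\le3h^2$ tokens. Call an added vertex with no outgoing edge a *tip*. Extending a tip changes neither the number of tips nor the number of forks. Any other extension creates one tip and at most one fork. So each tree has at least as many tips as forks.

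Every tip has been entered by at least $3h$ tokens, which are still there. Hence after the move each tree has at most $h$ tips. This proves the claim.

There are countably many possible moves. Attempt each of them infinitely often, and let $\mathcal A,\mathcal B$ be the unions of the resulting trees. A token that advances forever traces ends $\rho$ and $\tau$, and gives a closed thread. A token that comes to rest at $(a,b)$ gives the thread $(ab^{-1},\bar a,\bar b)$. Here $a$ and $b$ have no common outgoing letter. So this thread is closed if both are sinks, and open otherwise. Properties 1, 2 and 4 hold by construction.

For property 3, fix $a$. For each $\sigma$, fewer than $3h$ tokens rest at pairs $(a,b)$ with $b\sigma\in\mathcal B$, since otherwise a move would apply. By Lemma 1, $\mathcal B$ has at most $h+1$ sinks. So $a$ belongs to at most $2(3h-1)+h+1\le7h$ open pairs. The argument for $b$ is the same. ∎

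From now on, threads and open pairs are those of Lemma 3.

### C. Counting closed threads

**Lemma 4.** *Let $\mathcal E$ be a nonempty set of closed threads in which no label outside $S$ occurs exactly once. Then some terminal of $\mathcal A$ or $\mathcal B$ occurs in at least one and at most $2\lambda+16h$ threads of $\mathcal E$.*

*Proof.* Suppose that $\mathcal E$ involves $n_1$ terminals $\rho$ and $n_2\le h+1$ terminals $\tau$. Let $S'\subset S$ consist of the words of $S$ that occur as labels in $\mathcal E$.

*Repeated labels.* Suppose that $w$ occurs $j_w\ge1$ times. The corresponding terminals $\rho$ are distinct, so the paths from $\varepsilon$ to them separate at $j_w-1$ forks $a$. Each such $a$ is among the $n_1-1$ forks at which the paths to all $n_1$ terminals separate.

Moreover, $w^{-1}a$ is a fork of $\mathcal B$, because $w^{-1}$ carries the path between two of these terminals to a path between terminals of $\mathcal B$. The pair $(a,w^{-1}a)$ determines $w$. Hence $\sum_w(j_w-1)\le n_1h$. Since $j_w\le2(j_w-1)$ for $w\notin S$, we get
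$$|\mathcal E|\le|S'|+2n_1h.\tag{3}$$

*Labels in $S$.* Regard positive words of length divisible by $l$ as words over the alphabet of blocks of length $l$. Fix one representative of each conjugacy class of primitive block words.

Fix $\rho,\tau$, and suppose that at least two words $w\in S$ satisfy $w\tau=\rho$. Then $\tau$ is an end. By property 4 it has a reduced form $\nu^{-1}\pi$, with $\nu$ positive and $\pi$ an infinite positive word. Since $\rho$ is positive, each solution has the form $w=w_0\nu$ with $\rho=w_0\pi$. Comparing two solutions shows that $\pi$ is purely periodic, with a period divisible by $l$.

Consequently $\pi=v''v^\omega$, where $v=v'v''$ is one of the fixed representatives, $|v''|<|v|$, and $|v''|\equiv|\nu|\pmod l$. The block words $v$ and $u'=v'\nu$ depend only on $\tau$. As $w_0v''$ is a block word and $\rho=w_0v''v^\omega$, the word $v$ is also determined by $\rho$.

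Let $u$ be the shortest block word with $\rho=uv^\omega$. By primitivity, $w_0v''=uv^j$ for some $j\ge0$, and $j$ determines $w$. Discard the at most three solutions with $j\le2$. Each remaining solution equals $uv^{j-1}u'$ and contains $v$ twice. Since $w\in\mathcal IQ^*\mathcal O$, this forces $v\in Q^+$, $u\in\mathcal IQ^*$ and $u'\in Q^*\mathcal O$.

Also discard the solution of each pair $(\rho,\tau)$ that has only one, and group all remaining words by $v$. Each $\rho$ supplies at most one word $u$, to a single group, and each $\tau$ likewise supplies at most one $u'$. Applying Definition 3 to each group gives
$$|S'|\le\lambda(n_1+n_2)+3n_1n_2.$$
Together with (3), this yields $|\mathcal E|\le(\lambda+8h)(n_1+n_2)$. So the $n_1+n_2$ terminals occur in at most $2\lambda+16h$ threads on average. ∎

### D. The rank of the linear system

**Step 1: choice of the blocks.** Fix a transcendental $\theta\in\mathbb R$. For positive words, define $\xi(\varepsilon)=0$ and $\xi(u\sigma)=\theta\xi(u)+\sigma$. Then $\xi(u)$ is a polynomial in $\theta$ whose coefficients are the letters of $u$, so $\xi$ is injective. Put
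$$\hat{\mathbf x}(u)=(1,\xi(u),\dots,\xi(u)^{k-1}).$$
The binomial formula gives invertible real matrices $\hat X(\sigma)$ with $\hat{\mathbf x}(u\sigma)=\hat{\mathbf x}(u)\hat X(\sigma)$. Set $X(\sigma)=t\hat X(\sigma)$, where $t$ is an indeterminate. Then $\mathbf x(u)=t^{|u|}\hat{\mathbf x}(u)$.

Next, let the letters $1$ and $2$ act on the projective line by $\eta\mapsto\eta+3$ and $\eta\mapsto\eta/(3\eta+1)$. Nonzero powers of the first map send $\{|\eta|\le1\}$ into $\{|\eta|\ge2\}$. Nonzero powers of the second send $\{|\eta|\ge1\}$ into $\{|\eta|\le\frac12\}$. Thus every nontrivial element of $G$ moves the point $1$ to a different rational number. The image $\eta(w)$ of this point under $w$ therefore defines an injection $G\to\mathbb Q$.

Let $Y$ be the $(k-1)$th symmetric power of this representation by $2\times2$ matrices. Then $\mathbf y(w)$ is a nonzero multiple of $(1,\eta(w),\dots,\eta(w)^{k-1})^{\mathrm T}$.

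Both $X$ and $Y$ extend to $G$. By Vandermonde's formula, any $k$ of the vectors $\mathbf y(w)$, $w\in G$, are independent. So are any $k$ of the vectors $\mathbf x(u)$ with $u$ positive.

We show that (2) has rank $s$ over the field $\mathbb L=\mathbb R((t))$ of Laurent series. Its coefficients are polynomials in $t$, so it then has rank $s$ for some real $t$ as well. Suppose the contrary. Then some nonzero $g\in\mathbb L^S$ satisfies
$$\sum_wg_w\mathbf x(w)=0,\qquad\sum_wg_w\mathbf y(w)=0,\qquad\sum_wg_w\sum_{w=u\sigma v}\mathbf x(u)\otimes e_\sigma\otimes\mathbf y(\sigma v)=0.\tag{4}$$
Here $e_1,e_2$ is the standard basis of $\mathbb R^2$, and the $\sigma$-component of the last equation has been multiplied by $Y(\sigma)$.

**Step 2: rerouting.** For vertices or ends $P,P'$, a row $\zeta$ and a column $\varphi$, put
$$J(P,P';\zeta,\varphi)=\sum\pm\ \zeta X(u)\otimes e_\sigma\otimes Y(u)^{-1}\varphi .$$
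The sum runs over the edges $u\to u\sigma$ of the path from $P$ to $P'$, with the plus sign for edges traversed forwards. It converges $t$-adically, because a path to an end is eventually directed. It is additive in the path and bilinear in $(\zeta,\varphi)$, and
$$J(wP,wP';\zeta,\varphi)=J(P,P';\zeta X(w),Y(w)^{-1}\varphi).$$
The inner sum in the last equation of (4) is $J(\varepsilon,w;\mathbf x_*,\mathbf y(w))$. For any thread $(w,\rho,\tau)$, we have
$$J(\varepsilon,w;\mathbf x_*,\mathbf y(w))=J(\varepsilon,\rho;\mathbf x_*,\mathbf y(w))+J(\rho,w\tau;\mathbf x_*,\mathbf y(w))-J(\varepsilon,\tau;\mathbf x(w),\mathbf y_*).\tag{5}$$
The middle term vanishes if the thread is closed.

By property 1, we can give the threads coefficients $c\in\mathbb L$ whose sum over the threads with label $w$ is $g_w$ for $w\in S$, and zero for $w\notin S$. Define
$$\varphi_\rho=\sum c\,\mathbf y(w),\qquad\zeta_\tau=\sum c\,\mathbf x(w),$$
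where the sums run over the threads containing $\rho$ and $\tau$, respectively. By (4), $\sum_\rho\varphi_\rho=0$ and $\sum_\tau\zeta_\tau=0$. Lemma 1 therefore gives columns $\psi_a$ and rows $\chi_b$, indexed by the forks of $\mathcal A$ and $\mathcal B$, such that
$$\begin{aligned}\sum_\rho\varphi_\rho[\rho]&=\sum_aY(a)\psi_a\,\big([\overline{a2}]-[\overline{a1}]\big),\\ \sum_\tau\zeta_\tau[\tau]&=\sum_b\chi_bX(b)^{-1}\big([\overline{b2}]-[\overline{b1}]\big).\end{aligned}\tag{6}$$
Substituting (5) and (6) into (4), we obtain
$$\begin{aligned}&\sum_aJ(\overline{a1},\overline{a2};\mathbf x_*,Y(a)\psi_a)-\sum_bJ(\overline{b1},\overline{b2};\chi_bX(b)^{-1},\mathbf y_*)\\&\qquad+\sum_{\text{open}}c\,J(\rho,w\tau;\mathbf x_*,\mathbf y(w))=0.\end{aligned}\tag{7}$$

**Step 3: normalization.** Let $V\subset\mathbb R^k$ be a complement of the span of the vectors $\mathbf y(b^{-1})$, with $b$ a fork of $\mathcal B$. We claim that the coefficients $c$ can be chosen so that every $\psi_a$ lies in $\mathbb L\otimes V$.

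In the first line of (6), sum the coefficients of the terminals with prefix $a2$. The rule defining $\bar u$ never uses the edge $a\to a2$, so this gives
$$Y(a)\psi_a=\sum_{\rho\text{ has prefix }a2}\varphi_\rho.$$
For forks $a$ and $b$, take the two threads of property 2. Add $\kappa\in\mathbb L$ to the coefficient of the one with $\sigma=2$, and subtract $\kappa$ from that of the other. This preserves the sum for every label and adds $\kappa\,\mathbf y(b^{-1})$ to $\psi_a$. It does not change $\psi_{a'}$ for any other fork $a'$ with $|a'|\le|a|$. Treating the forks $a$ in order of increasing length proves the claim.

**Step 4: lowest-order terms.** Expand each $\psi_a$ in a real basis of $V$, and each $\chi_b$ in the standard basis. Then (7) is an $\mathbb L$-linear relation among series whose lowest coefficients in $t$ are
$$\hat{\mathbf x}(a)\otimes(e_2-e_1)\otimes\psi,\qquad \chi\otimes(e_2-e_1)\otimes\mathbf y(b^{-1}),\qquad\hat{\mathbf x}(a)\otimes\delta_{ab}\otimes\mathbf y(b^{-1}).\tag{8}$$
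In the first two families, $a$ and $b$ are forks, and $\psi$ and $\chi$ are basis vectors. In the third, $(a,b)$ is an open pair. If $a$ or $b$ is a sink, then $\delta_{ab}=\pm e_\sigma$ for some $\sigma$. Otherwise neither is a fork, and $\delta_{ab}=\pm(e_2-e_1)$.

We show that the real tensors (8) are independent. A polynomial $F$ of total degree less than $k$ defines a linear functional on $\mathbb R^k\otimes\mathbb R^k$. Its value at $\hat{\mathbf x}(a)\otimes\mathbf y(b^{-1})$ is $F(\xi(a),\eta(b^{-1}))$, up to a nonzero factor independent of $F$. By Lemmas 2 and 3, arbitrary values at the points $(\xi(a),\eta(b^{-1}))$ of the open pairs can be interpolated in degree
$$7h+16\sqrt3\,h\le35h.$$

Consider a real linear relation among the tensors (8). First add the two coordinates of the middle factor. Only the open pairs containing a sink survive, so their coefficients vanish by interpolation.

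All remaining terms have the middle factor $e_2-e_1$, which we drop. Apply the interpolating polynomials multiplied by
$$\prod_{a\text{ fork}}(\xi-\xi(a))\prod_{b\text{ fork}}(\eta-\eta(b^{-1})).$$
The products have degree at most $37h<k$. They annihilate the first two families, and the displayed factor is nonzero at the remaining open pairs. So the coefficients of those pairs vanish too.

Finally, project the last tensor factor onto $V$ along the span of the vectors $\mathbf y(b^{-1})$, $b$ a fork. Independence of the vectors $\hat{\mathbf x}(a)$ eliminates the first family. Independence of the vectors $\mathbf y(b^{-1})$ then eliminates the second.

Series with independent lowest coefficients are independent over $\mathbb L$. Hence (7) forces $\psi_a=0$, $\chi_b=0$, and $c=0$ on all open threads. By (6), all $\varphi_\rho$ and $\zeta_\tau$ vanish.

**Step 5: closed threads.** Let $\mathcal E$ be the set of threads with $c\ne0$. It consists of closed threads, and it is nonempty because $g\ne0$. The coefficients of a label outside $S$ sum to zero, so $\mathcal E$ satisfies the hypothesis of Lemma 4.

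Distinct closed threads with the same $\rho$, or the same $\tau$, have distinct labels. If $\rho$ occurs in $\mathcal E$, then $\varphi_\rho=0$ is a nontrivial relation among the vectors $\mathbf y(w)$. So $\rho$ occurs more than $k$ times.

If $\tau$ occurs in $\mathcal E$, choose a vertex $b$ so far along $\tau$ that $wb$ is positive for all the labels $w$ concerned. If $\tau$ is a sink, take $b=\tau$. Then $\zeta_\tau X(b)=0$ is a nontrivial relation among the vectors $\mathbf x(wb)$. So $\tau$ also occurs more than $k$ times.

Since $k>2\lambda+16h$, this contradicts Lemma 4. Proposition 1 follows. ∎

## VI. Examples

Let $\ell(S)$ be the largest number of words of $S$ in a single set $uv^*u'$, with $u,v,u'$ as in Definition 3. Then
$$|S\cap Uv^*U'|\le\min\{s,\ \ell(S)|U||U'|\}\le\tfrac12\sqrt{s\,\ell(S)}\,(|U|+|U'|).$$
Theorem 2 therefore gives
$$r(S)\le2\sqrt{s\,\ell(S)}+76\lceil\sqrt s\rceil.\tag{9}$$
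In the examples, $D=2$ and $m=p=1$, and words are not encoded.

**Example 1 (Two nice selections).** Let $\beta$ consist of the first $N$ prefixes of an infinite word, applied to $x_0$. It is a nice column selection, and a $\beta$-partial realization in the sense of [1] matches $s=2N$ scalar parameters. For a generic LSS of order at least $N$, the one-sided projection of [1] has order $N$.

For the word $111\cdots$ we have $\lambda(S)\ge2N/3$, so that order is optimal up to a constant factor. The Thue–Morse word $12212112\cdots$ contains no cube, so $\ell(S)\le3$ and $r(S)=\Theta(\sqrt N)$.

**Example 2 (Arbitrarily long words).** Let $n_1,\dots,n_s$ be distinct positive integers. The selection $\{\iota1^{n_i}o\}$ needs order at least $s/2$. The selection $\{\iota1^{n_i}2^{n_i}o\}$ has $\ell(S)\le2$, so it needs order $\Theta(\sqrt s)$, uniformly in the exponents.

**Example 3 (Sharpness of (9)).** Let
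$$S=\{\iota\,1^i\,2\,1^j\,2\,1^{i'}o:\ 1\le i,i'\le n,\ 0\le j<L\},\qquad L\ge n\ge3.$$
Then $s=n^2L$ and $\ell(S)=L$. Taking $v=1$ in the middle position gives $\lambda(S)\ge nL/2=\frac12\sqrt{s\,\ell(S)}$. Thus (9) is sharp up to a constant factor. The example also shows that the sets $U,U'$ in Definition 3 cannot be replaced by single words.

## VII. Conclusion

For fixed numbers of modes, inputs and outputs, matching arbitrary values on a finite selection $S$ takes order $\Theta(\sqrt{|S|}+\lambda(S))$. The selection need not be nice, and quadratic stability costs at most a constant factor. We have not optimized the constants, and the sharp dependence on $D,m,p$ remains open. We have not studied the numerical conditioning of (2).

## Appendix: Proof of Lemma 2

The lemma concerns the rank of a matrix over $\mathbb Q(\theta)$. We may therefore regard $\theta$ as a positive infinitesimal in the real closed field $\mathbb K$ of real Puiseux series. Write $\operatorname{ord}$ for the order in $\theta$ on the algebraic closure $\overline{\mathbb K}$. Let $\Xi\subset\mathbb K$ be the set of polynomials in $\theta$ with coefficients in $\{0,1,2\}$.

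We use the Tarski–Seidenberg transfer principle and the intermediate value theorem for continuous semialgebraic functions over a real closed field [12].

**Lemma 5.** *Let $f\in\mathbb K[\xi,\eta]$ be irreducible of degree $d$ and involve both variables. Then $f$ has at most $8d^2$ zeros in $\Xi\times\mathbb R$.*

*Proof.* By Bézout's theorem, $f_\xi f_\eta$ vanishes at no more than $2d(d-1)$ points of the curve $f=0$ in $\mathbb K^2$. The rest of the curve is a disjoint union of *arcs*, each the graph of a continuous, strictly monotone semialgebraic function on an open interval.

There are at most $2d^2$ arcs. Indeed, over $\mathbb R$ each of the two extremities of an arc is a half-branch at a real point of the normalized projective curve. That point lies at infinity or is a zero of $f_\xi f_\eta$. There are at most $d+2d(d-1)$ such points, each with two half-branches. For fixed $d$, the bound transfers to $\mathbb K$.

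Fix $L\ge1$, and let $\xi_1<\xi_2<\cdots$ be the $3^L$ elements of $\Xi$ of degree less than $L$. It suffices to bound the number of zeros with these abscissas and real ordinates. Call the intervals $(\xi_i,\xi_{i+1})$ *gaps*.

For a string $z=z_0\cdots z_{j-1}$ over $\{0,1,2\}$ with $1\le j\le L$, put $z(\theta)=\sum_i z_i\theta^i$ and
$$O_z=\{\xi\in\overline{\mathbb K}:\operatorname{ord}(\xi-z(\theta))>j-1\}.$$
Together with $O_\varepsilon=\overline{\mathbb K}$, these discs form a ternary tree under inclusion. A *zone* is a disc with its children, if any, removed. The zones partition $\overline{\mathbb K}$.

Each zone meets at most four gaps. To see this, note that every disc meets $\mathbb K$ in a convex set. A leaf disc contains exactly one $\xi_i$. Any other zone contains no $\xi_i$, and meets $\mathbb K$ in at most four convex sets.

The number of roots of $f(\cdot,\eta)$ in $O_z$ is determined by the Newton polygon of $f(z(\theta)+\xi,\eta)$ as a polynomial in $\xi$. Each coefficient of this polynomial lies in $\mathbb K[\eta]$, so it has the same order for all but finitely many real $\eta$. Hence there is a cofinite set of *regular* values $\eta\in\mathbb R$ on which the number of roots in each zone is constant, and for which no $\xi_i$ is a root. At most $d$ zones contain such roots. So at most $4d$ gaps contain a root for some regular $\eta$. Call these gaps *active*.

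Now take two consecutive counted zeros $(\xi,\eta)$ and $(\xi',\eta')$ on one arc, with $\xi<\xi'$. Their ordinates are distinct real numbers, so the arc takes a regular value between them. Thus some active gap has its left endpoint $\xi_i$ in $[\xi,\xi')$. Charge the pair to the point of the arc above $\xi_i$.

Different pairs are charged to different points, and each vertical line meets the curve at most $d$ times. So there are at most $4d^2$ pairs. Adding one zero per arc and the zeros outside the arcs gives at most $8d^2$. ∎

*Proof of Lemma 2.* We first recall a standard fact. If $f,g$ are coprime, of degrees $d,e\ge1$, then every function on a set of their common zeros can be interpolated in degree $d+e-2$.

To see this, homogenize $f$ and $g$, and choose a linear form $\Lambda$ that vanishes at none of their common projective zeros. On the line $\Lambda=0$ they become binary forms with nonzero resultant, so they generate all binary forms of degree at least $d+e-1$. Hence every ternary form of degree $j\ge d+e-1$ is congruent modulo $(f,g)$ to a multiple of $\Lambda$. Interpolation in degree $j$ therefore implies interpolation in degree $j-1$. Since interpolation is possible in large degree, the fact follows.

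By counting coefficients, some nonzero polynomial of degree at most $\sqrt{2N}$ vanishes on $\mathcal Z$. Let $f_1,f_2,\dots$ be its irreducible factors. Let $\mathcal Z_i$ consist of the points of $\mathcal Z$ at which $f_i$ is the first factor to vanish. Suppose that $\mathcal Z_i$ is nonempty, and put $d=\deg f_i$.

If $f_i$ involves only one variable, it defines a horizontal or vertical line. Interpolation on $\mathcal Z_i$ is then possible in degree $\Delta$.

Otherwise $|\mathcal Z_i|\le8d^2$ by Lemma 5. The polynomials of degree at most $9d$, taken modulo $f_i$, form a space of dimension $d(17d+3)/2>8d^2$. One of them therefore vanishes on $\mathcal Z_i$ and is coprime to $f_i$. By the fact above, interpolation on $\mathcal Z_i$ is possible in degree $10d$.

Finally, multiply the interpolating polynomials for $\mathcal Z_i$ by $f_1\cdots f_{i-1}$. This product vanishes on the earlier sets and nowhere on $\mathcal Z_i$. We can thus prescribe the values on $\mathcal Z_1,\mathcal Z_2,\dots$ in turn, in degree at most $\Delta+11\sqrt{2N}\le\Delta+16\sqrt N$. ∎
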